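# How Much Peer Influence Can Correlated Effects Hide? Detection Boundaries without Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how large peer effects must be to be distinguished from correlated effects when neither the network nor the correlated effects are specified. The null hypothesis says only that the covariate and outcome paths of $n$ individuals over $T$ periods are i.i.d. given arbitrary common shocks. Correlated effects remain present under the alternative. A single test, valid for every $n$ and $T$, attains two minimax boundaries. The first is for the linear model with dyad-specific coefficients, a bounded multiplier, bounded common components, a relevant covariate and serially independent sub-Gaussian shocks with time-invariant covariance. The sum of squared coefficients must be of order $D+n/T$, where $D$ is a weighted count of common factors. No single link needs to be detectable. The second leaves outcomes unrestricted and assumes that the covariate is a bounded common component plus independent sub-Gaussian noise, with $T\ge C\log n$. The number of strongly influential individuals must then be of order $\sqrt{nB}$, where $B$ counts the individuals who share their common component with few others.

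## 1 Introduction

People who do not influence each other still move together when they face the same environment. Manski (1993) called this a correlated effect, and ruling it out is a central difficulty in empirical work on peer effects. The difficulty is greatest when the network is unobserved, since the researcher then knows neither who interacts nor who shares a shock.

Recent work has removed the need to know the network. Manresa (2016) and de Paula, Rasul and Souza (2025) recover links from panel data. Jung and Liu (2025) propose an Anderson–Rubin (AR) test that asks whether other people's covariates predict one's own outcome. Cai, Li and Guo (2026) allow heteroskedasticity with two-way fixed effects and any relative growth of $n$ and $T$. Boot and Juodis (2026) allow fixed $T$, heterogeneous slopes and serial dependence. All three tests take the errors to be independent across individuals, apart from additive time effects. One common factor with unequal loadings in the covariate and the outcome can invalidate their moment conditions. Interactive effects can be accommodated when the network and a fixed number of factors are specified (Kuersteiner and Prucha, 2020).

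This paper asks what can be detected when both are left open. The null hypothesis is that individuals are independent draws responding to a common environment. It allows any number of factors, endogenous covariates, nonlinearity, nonstationarity and infinite moments. I construct a test with finite-sample level under this null and find its power when peer effects and correlated effects operate together. There are two main results, each with a matching lower bound for all valid tests.

The first concerns the linear model of Jung and Liu, with contextual effects and common shocks added. Assume a bounded multiplier, bounded common components, a relevant covariate and serially independent sub-Gaussian shocks with time-invariant covariance. The minimax boundary for the sum of squared peer coefficients is then of order $D+n/T$, where $D$ measures the correlated effects. The network may be dense, and every link may be far smaller than its standard error. If $T\le n$ and the correlated effects consist of boundedly many factors, the boundary is $n/T$. No test improves on this order even if it has to control size at only one Gaussian distribution.

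The second result puts no model on outcomes. Assume that the covariate is a bounded common component plus independent sub-Gaussian noise, and that $T\ge C\log n$. Call an individual influential if that noise is strongly correlated with someone else's outcome. The minimax boundary for the number of influential individuals is of order $\sqrt{nB}$, where $B$ counts the individuals whose common component is shared by few others. In particular, shocks to unobserved groups cannot hide a positive fraction of influential individuals once the groups exceed a constant size.

The paper is related to work on homophily and contagion. Shalizi and Thomas (2011) show that the two are generically confounded, and Ver Steeg and Galstyan (2013) obtain testable inequalities for observed links. The null used here is the common-shock sampling scheme of Andrews (2005). It is testable because a finite exchangeable sequence need not be a mixture of i.i.d. sequences (Diaconis and Freedman, 1980). The closest predecessor in this respect is Hutter (2022), who tests independence of shuffled data from the multiplicities of repeated values and notes the role of the birthday paradox. My statistics are e-values (Vovk and Wang, 2021), obtained from a product inequality that I have not found in the literature.

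Section 2 constructs the test. Sections 3 and 4 give the two boundaries, and Section 5 concludes. All proofs are in the appendices. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\langle\cdot,\cdot\rangle$ the trace inner product and $\sigma_l(\cdot)$ the $l$th singular value. For vectors, $\cos(u,v)=|u'v|/(\|u\|\|v\|)$, set to zero if either vanishes. The sub-Gaussian norm of $u$ is $\inf\{z>0:\mathbb E e^{u^2/z^2}\le2\}$.

## 2 Test for Peer Effects with Unspecified Correlated Effects

Individual $i=1,\dots,n$ has a covariate path $x_i\in\mathbb R^T$ and an outcome path $y_i\in\mathbb R^T$, where $n,T\ge2$. The null hypothesis is
$$
H_0:\quad (x_i,y_i)=f(\xi_i,\eta),\qquad \xi_1,\dots,\xi_n\ \text{i.i.d. and independent of }\eta. \tag{1}
$$
Here $\xi_i$ collects everything specific to $i$, such as location, group, slopes, loadings and idiosyncratic shocks. The element $\eta$ collects all common shocks. The measurable function $f$ and the laws of $\xi_i$ and $\eta$ are unrestricted and may depend on $(n,T)$. A test has *level* $\tau$ if it rejects with probability at most $\tau$ under every such distribution.

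**Remark 1 (Random sampling).** Reading a rejection as a peer effect requires the maintained assumption that (1) would hold without interaction. Groups that individuals join independently satisfy it, while groups filled to a fixed capacity need not. Some restriction on types is indispensable, because any distribution can be written as $f_i(\eta)$ with individual-specific functions. Applying one transformation to every individual's paths, such as demeaning, preserves (1). ∎

The test rests on the following inequality.

**Lemma 1.** *Let $w_1,\dots,w_m$ be i.i.d. Let $\kappa\le1$ be a bounded, symmetric, measurable kernel with $\iint\kappa\,d\mu\,d\mu\ge0$ for every probability measure $\mu$. Then*
$$
\mathbb E\prod_{i<j}\{1-\kappa(w_i,w_j)\}\le1 .
$$

Assign each individual, independently of the others and of the data, to a pilot set $\mathcal I$, a reference set $\mathcal R$ or a test set $\mathcal J$, each with probability $1/3$. Lemma 1 is applied to $\mathcal J$ with two kinds of kernel learned from the other sets.

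**The Cauchy–Schwarz statistic.** Under (1), given $\eta$ and with finite second moments, $\mathbb E(y_1'x_2)^2=\langle\mathbb Ey_1y_1',\mathbb Ex_1x_1'\rangle$. Hence
$$
\mathbb E(y_1'x_2)^2\le\{\mathbb E(x_1'x_2)^2\;\mathbb E(y_1'y_2)^2\}^{1/2}. \tag{2}
$$
The left side is what an AR statistic measures. The right side involves the cross-sectional dependence measures of Breusch and Pagan (1980). A common shock that links your covariate to my outcome must also link covariates to each other. A peer effect need not.

Put $r=1+n/T$. For $0\le k<T$, let $M_k$ project off the $k$ leading eigenvectors of $\sum_{i\in\mathcal I}(x_ix_i'+y_iy_i')$, with ties broken by a fixed rule. For integers $a,b\ge1$, define
$$
\varphi_k(v)=\frac1T\Big(M_kvv'M_k-\frac{v'M_kv}{T-k}M_k\Big),\qquad
\phi_i=\varphi_k(x_i)-2^{-a}\varphi_k(y_i),\qquad \lambda=\frac{2^{-b}}{r}.
$$
Let $CS_{kab}=\prod_{i<j}(1-\lambda\langle\phi_i,\phi_j\rangle)$, where the product runs over members of $\mathcal J$ with $\lambda\|\phi_i\|_F^2\le1/2$. Set
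$$
CS=\sum_{k,a,b}\frac{2^{-a-b}}{(k+1)(k+2)}\,CS_{kab}.
$$

**The birthday statistic.** For integers $a,b\ge1$, put $\rho=2^{-a}$ and $m=2^b$. Form the convex hull of all averages of the covariate paths of $m$ distinct pilot individuals, or $\{0\}$ if $|\mathcal I|<m$. For $i\notin\mathcal I$, let $\hat e_i$ be $x_i$ minus its Euclidean projection on this set. This is a synthetic control residual (Abadie, Diamond and Hainmueller, 2010) with capped weights.

Two individuals outside $\mathcal I$ *collide* if $\cos(\hat e_i,\hat e_j)>\rho^2/2$. An individual $j\in\mathcal J$ is *flagged* if $\cos(\hat e_j,y_i)\ge\rho$ for some $i\in\mathcal R$ and $j$ collides with no member of $\mathcal R$. Let $F$ be the number of flagged individuals and $P$ the number of colliding pairs among them. Set
$$
BD_{ab}=2^{-P}\Big(1+\frac{\rho^2}{4n}\Big)^{F(F-1)/2},\qquad BD=\sum_{a,b}2^{-a-b}BD_{ab}.
$$
If $F$ independent draws each resemble one of at most $n$ given paths, at least about $F^2/n$ pairs should resemble each other. The statistic is large when those coincidences are missing.

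The test rejects when $(CS+BD)/2\ge1/\tau$.

**Proposition 1.** *For all $n,T\ge2$ and $\tau\in(0,1)$, the test has level $\tau$. This remains true if terms are dropped from either sum.*

## 3 Power in the Linear Model

Let $X$ and $Y$ be the $n\times T$ data matrices, and consider
$$
Y=AY+\Gamma X+Y^0 . \tag{3}
$$
The matrices $A=[\alpha_{ij}]$ and $\Gamma=[\gamma_{ij}]$ have zero diagonals and hold the endogenous and contextual effects. The matrix $Y^0$ holds the outcomes without interaction, for example $y^0_{it}=\beta_ix_{it}+u_{it}$. The size of the peer effects is
$$
\theta=\|A\|_F^2+\|\Gamma\|_F^2 .
$$
Fix $K\ge3$. The matrices $A$, $\Gamma$, $L^0$ and $\Psi$ are nonrandom. Random networks and common shocks are covered by conditioning on them.

**Assumption 1.** $\binom{X}{Y^0}=L^0+\Psi U$, where $\|\Psi\|\le K$ and $U$ has independent entries with mean zero, variance one and sub-Gaussian norm at most $K$.

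**Assumption 2.** $\|A\|$, $\|\Gamma\|$ and $\|(I-A)^{-1}\|$ are at most $K$. Every row of $\mathbb E\binom XY$ has squared norm at most $KT$.

**Assumption 3.** With $\varsigma_j^2=\operatorname{Var}(x_{jt})$ and $\pi_j=\operatorname{Cov}(y^0_{jt},x_{jt})$, we have $\sum_{i,j}(\alpha_{ij}\pi_j+\gamma_{ij}\varsigma_j^2)^2\ge\theta/K$.

The matrix $L^0$ contains fixed effects and common components and may have any rank. The matrix $\Psi$ allows spatial correlation and an endogenous covariate. Assumption 3 says that the covariate is relevant and that the two kinds of peer effect do not cancel. When $\Gamma=0$, it holds if $\pi_j^2\ge1/K$ for all $j$.

Let $\Omega=\Psi\Psi'$, and let the subscript "off" retain only the entries that link different individuals. The size of the correlated effects is
$$
D=1+\|\Omega_{\rm off}\|_F^2+\sum_l\min\Big\{\frac{\sigma_l(L^0)^4}{T^2},\,1+\frac nT\Big\}. \tag{4}
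$$
Each factor contributes at most $1+n/T$, however pervasive it is.

**Proposition 2.** *Fix $K\ge3$ and $\tau,\varepsilon\in(0,1)$. There are positive constants $C,c,n_0$, depending only on these, with the following properties.*

*(i) For all $n,T\ge2$, under Assumptions 1–3, the test rejects with probability at least $1-\varepsilon$ whenever*
$$
\theta\ge C\,(D+n/T).
$$

*(ii) Let $n\ge n_0$, $T\ge2$ and $2\le\bar D\le n$. Every test of level $\tau$ has power at most $\tau+\varepsilon$ at some distribution that satisfies Assumptions 1–3 with $D\le\bar D$ and $\theta\ge c(\bar D+n/T)$.*

The test uses neither $D$ nor $K$. The alternatives in part (ii) are Gaussian and have an exogenous covariate.

**Remark 2 (The cost of robustness).** Suppose that $L^0$ has bounded rank, $\Omega_{\rm off}=0$ and $T\le n$. Part (i) then requires $\theta\gtrsim n/T$. Appendix C shows that this order is needed even against a single Gaussian null without correlated effects. It is also the rate of Cai and Ma (2013) for testing a covariance matrix. Validity over all of (1) therefore costs only a constant factor in this case.

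If $\theta$ is of order $n$, the test is consistent as $T\to\infty$, however slowly. If everyone has $q$ links of size $\alpha$, the condition is $\alpha^2\gtrsim1/(qT)$, whereas a single link has a standard error of order $T^{-1/2}$. ∎

**Remark 3 (The role of the covariate).** Assumption 3 cannot be dropped. For large $n$ and any $T$, every level-$\tau$ test has power at most $\tau+\varepsilon$ at some distribution satisfying Assumptions 1–2 with $D=1$ and $\theta\ge cn$. See Appendix C. ∎

## 4 Power without a Model for Outcomes

Proposition 2 needs linearity, and $D$ can be of order $n$ in a short panel with many groups. When links are strong, a condition on the covariate alone is enough.

**Assumption 4.** $x_i=l_i+e_i$, where the $l_i$ are nonrandom with $\|l_i\|^2\le KT$. The $e_{it}$ are independent across $i$ and $t$, with mean zero, variance at least $1/K$ and sub-Gaussian norm at most $K$.

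The outcomes are arbitrary random vectors. They may come from a discrete game, an endogenous network or a network that changes over time, and they may contain any correlated effects.

Fix $\rho_0\in(0,1/4]$. Call $j$ *influential* if $\cos(e_j,y_i)\ge\rho_0$ for some $i\ne j$, and let $N$ be the number of influential individuals. For a radius $\zeta>0$, call $i\neq j$ a *look-alike* of $j$ if $\|l_i-l_j\|\le\zeta\sqrt T$. Let $m_j$ be the number of look-alikes of $j$, and put
$$
B=1+\sum_{j=1}^n(5/6)^{m_j}. \tag{5}
$$

**Proposition 3.** *Fix $K\ge3$, $\rho_0\in(0,1/4]$ and $\tau,\varepsilon\in(0,1)$. There are a radius $\zeta$, depending only on $(K,\rho_0)$, and positive constants $C,c,n_0$, depending only on $(K,\rho_0,\tau,\varepsilon)$, such that the following hold for $T\ge C\log n$.*

*(i) Under Assumption 4,*
$$
\Pr\big(N\ge C\sqrt{nB}\ \text{ and the test does not reject}\big)\le\varepsilon .
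$$

*(ii) Let $n\ge n_0$ and $2\le\bar B\le n$. Every test of level $\tau$ has power at most $\tau+\varepsilon$ at some distribution that satisfies Assumption 4 with $B\le\bar B$ and $\Pr(N\ge c\sqrt{n\bar B})\ge1-\varepsilon$.*

**Remark 4 (Unobserved groups).** Suppose that $l_i$ is constant within unknown groups of size at least $g$. Then $B\le1+n(5/6)^{g-1}$. A positive fraction of influential individuals is detected once $n$ and $g$ exceed constants, although the number of group shocks may be proportional to $n$ and $T$ only logarithmic. ∎

The two boundaries also give consistency in the presence of any fixed bounded nonparametric factor structure.

**Corollary.** *Let the common components of individual $i$ in period $t$ be $h(\omega_i,\eta_t)$, with $h$ bounded and measurable. Let the $\omega_i$ be i.i.d., and let the $\eta_t$ be identically distributed and independent of the $\omega_i$. The function $h$ and the two marginal laws do not depend on $(n,T)$. Fix $K$, $\rho_0$ and $c_0>0$. The rejection probability tends to one as $n\to\infty$ in each of the following cases, where the numbered assumptions hold conditionally on the $\omega_i$, the $\eta_t$ and the network.*

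*(a) Assumptions 1–3 hold, $n/T$ is bounded, $\|\Omega_{\rm off}\|_F^2=o(n)$ and $\theta\ge c_0n$.*

*(b) Assumption 4 holds, $T/\log n\to\infty$ and $\Pr(N\ge c_0n)\to1$.*

## 5 Conclusion

Random sampling of individuals limits what correlated effects can imitate. Under Assumptions 1–3, the limit is of order $D+n/T$ in squared peer coefficients. Under Assumption 4 with $T\ge C\log n$, it is of order $\sqrt{nB}$ influential individuals. One test reaches both limits without knowing the network or the shocks.

The boundaries are worst-case statements, so a particular configuration of shocks may hide less. The level guarantee allows any serial dependence, but the power results assume serially independent idiosyncratic shocks. The constants have not been optimized and I report no simulations, so the sample sizes needed in applications remain to be studied.

## Appendix A Proofs for Section 2

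**Proof of Lemma 1.** Let $m\ge2$, write $\kappa_{ij}=\kappa(w_i,w_j)$, and put $G(s)=\mathbb E\prod_{i<j}(1-s\kappa_{ij})$ for $s\in[0,1]$. By symmetry,
$$
G'(s)=-\binom m2\,\mathbb E\Big[\kappa_{12}\,h(w_1)h(w_2)\prod_{3\le i<j}(1-s\kappa_{ij})\Big],\qquad h(w)=\prod_{j\ge3}\{1-s\kappa(w,w_j)\}.
$$
Condition on $w_3,\dots,w_m$. The function $h$ and the remaining product are nonnegative. The expectation of $\kappa_{12}h(w_1)h(w_2)$ is then the double integral of $\kappa$ against one finite nonnegative measure, so it is nonnegative. Hence $G'\le0$ and $G(1)\le G(0)=1$. ∎

**Lemma A.1.** *If $\cos(v_l,y)\ge\varrho>0$ for $l=1,\dots,q$, and $\cos(v_l,v_{l'})\le\varrho^2/2$ for $l\ne l'$, then $q\le2/\varrho^2$.*

*Proof.* Normalize the vectors and choose signs so that $v_l'y\ge\varrho$. Then $q^2\varrho^2\le\|\sum_lv_l\|^2\le q+q^2\varrho^2/2$. ∎

**Proof of Proposition 1.** Condition on $\eta$, the split and the data of $\mathcal I\cup\mathcal R$. The paths in $\mathcal J$ are then i.i.d.

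The kernel in $CS_{kab}$, set to zero when either individual is omitted, is positive semidefinite and bounded by $1/2$. Lemma 1 gives $\mathbb E\,CS_{kab}\le1$.

For $BD_{ab}$, being flagged is now a property of one's own path. Put $\ell=2n/\rho^2$. By Lemma A.1, a family of flagged paths with no collision has at most $\ell$ members. By Turán's theorem, any $q$ flagged paths therefore contain at least $q(q/\ell-1)/2$ colliding pairs. Draw them i.i.d. from any law on flagged paths, take expectations and let $q\to\infty$. This shows that two independent draws collide with probability at least $1/\ell$, which is the inequality of Motzkin and Straus (1965).

Lemma 1 thus applies to the kernel that equals $\frac12(1\{\text{collide}\}-1/\ell)$ on flagged pairs and zero otherwise. A flagged pair contributes the factor $1+1/(2\ell)$ if it does not collide, and at least half of that if it does. So the product is at least $BD_{ab}$, and $\mathbb E\,BD_{ab}\le1$.

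The weights in each sum add to at most one, and Markov's inequality completes the proof. ∎

## Appendix B Power Analysis

Here $C$ denotes constants that depend only on $K$, and $C_*$ is the large constant in the proposition being proved. All $O_p$ bounds are uniform over $n$, $T$ and the distributions considered. I use the Hoeffding and Bernstein inequalities (Vershynin, 2018) and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The last states that, for $u$ with independent centered entries of sub-Gaussian norm at most $C$,
$$
\Pr(|u'Qu-\mathbb Eu'Qu|>z)\le2\exp\big[-c\min\{z^2/\|Q\|_F^2,\;z/\|Q\|\}\big].
$$

### B.1 Proof of Proposition 2(i)

The reduced form is
$$
Z=\binom XY=L+E,\qquad L=\Theta L^0,\qquad E=\Theta\Psi U,\qquad
\Theta=\begin{pmatrix}I&0\\(I-A)^{-1}\Gamma&(I-A)^{-1}\end{pmatrix}.
$$
The columns of $E$ are independent with covariance $\Sigma=\Theta\Omega\Theta'$, and $\|\Theta\|,\|\Sigma\|\le C$. Rows are indexed by $p=(s,i)$ with $s\in\{x,y\}$. The subscripts $\mathcal I$ and $\mathcal J$ select the rows of those individuals. The subscript $s$ selects the rows $(s,i)$ with $i\in\mathcal J$. Put
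$$
R=D+r,\quad \delta=\sqrt{T(n+T)},\quad d=1+\sum_l\min\{1,\sigma_l(L)^2/\delta\}^2,\quad k=\#\{l:\sigma_l(L)^2>\delta\}.
$$
Then $\delta^2=T^2r$, $k\le d\le CR/r$ and $\theta\ge C_*R/2$. Since $\theta\le2K^2n$, we have $k\le T/2$ when $C_*$ is large. Write $M=M_k$.

**Step 1: Concentration.** Let $Q$ depend only on the split, with $\|Q\|\le1$ and rank at most $q$. For a fixed unit vector $v$, the entries of $Uv$ are independent and sub-Gaussian with variance one. Apply Hanson–Wright on a $1/4$-net of the sphere with at most $9^T$ points. This gives
$$
\|E'Q'QE-\operatorname{tr}(Q\Sigma Q')I\|=O_p(\sqrt{qT}+T). \tag{B.1}
$$
In particular, $\|QE\|^2=O_p(T)$ when $q\le T$.

Let $e_p$ be row $p$ of $E$ and put $w_p=T+\|e_p\|^2$. Call $p$ *heavy* if $\|e_p\|^2>(2\|\Sigma\|+1)T$. A heavy row has $w_p\le4(\|e_p\|^2-T\Sigma_{pp})$, and $\operatorname{Var}\|e_p\|^2\le CT$. Hence
$$
\sum_{p\ \rm heavy}w_p^2=O_p(nT),\qquad \sum_pw_p^2=O_p(nT^2),\qquad \max_pw_p^2=O_p(\delta^2). \tag{B.2}
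$$

Write $L=\bar L+\check L$, where $\bar L$ holds the first $k$ terms of the singular value decomposition. The rows of both matrices have squared norm at most $KT$. Also $\|\check L\|^2\le\delta$ and $\|\check L\check L'\|_F^2\le d\delta^2$.

Put $V=\check L+E$, with rows $v_p$. Let $\nu_s=\sum_{i\in\mathcal J}\Sigma_{(s,i),(s,i)}\le Cn$ and $G_s=V_s'V_s-\nu_sI$. Apply (B.1) to $E_s$ and to its projection on the column space of $\check L_s$ to obtain
$$
\|G_s\|=O_p(\delta). \tag{B.3}
$$

**Step 2: The pilot removes the large components.** If $Q$ projects on the column space of $L_{\mathcal I}$, then $2|v'L_{\mathcal I}'E_{\mathcal I}v|\le\frac12\|L_{\mathcal I}v\|^2+2\|QE_{\mathcal I}v\|^2$. By (B.1), there are a scalar $\nu$ and a nonnegative $z=O_p(\delta)$ such that
$$
\tfrac12L_{\mathcal I}'L_{\mathcal I}-zI\preceq Z_{\mathcal I}'Z_{\mathcal I}-\nu I\preceq\tfrac32L_{\mathcal I}'L_{\mathcal I}+zI .
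$$
The $(k+1)$th eigenvalue of the middle matrix is at most $\frac32\delta+z$. Therefore $\|L_{\mathcal I}M\|^2\le3\delta+4z$. For a set $\mathcal S$ of individuals, let $W_{\mathcal S}=\delta I+L_{\mathcal S}'L_{\mathcal S}$. We obtain $\|W_{\mathcal I}^{1/2}M\|^2\le4(\delta+z)$, that is,
$$
M\preceq4(\delta+z)W_{\mathcal I}^{-1}. \tag{B.4}
$$

To pass from $\mathcal I$ to $\mathcal J$, I use a two-point version of the leverage-score argument of Cohen et al. (2015). Let $L_i$ hold the two rows of individual $i$. For $i,j\notin\mathcal S$,
$$
\|L_iW_{\mathcal S}^{-1}L_j'\|_F\le(1+4K)^2\,\|L_iW_{\mathcal S\cup\{i,j\}}^{-1}L_j'\|_F. \tag{B.5}
$$
To see this, let $Q=L_{\{i,j\}}W_{\mathcal S}^{-1}L_{\{i,j\}}'$, so that $\|Q\|\le4K$. Adding $i$ and $j$ to $\mathcal S$ turns $Q$ into $\tilde Q=I-(I+Q)^{-1}$. If $i=j$, use $Q=(I+Q)\tilde Q$. If $i\ne j$, the off-diagonal block of $(I+Q)(I-\tilde Q)=I$ gives
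$$
Q_{12}=(I+Q_{11})\tilde Q_{12}(I-\tilde Q_{22})^{-1},
$$
and both outer factors have norm at most $1+4K$.

The events $\{i,j\in\mathcal J\}$ and $\{i,j\in\mathcal I\}$ have equal probability and are independent of the other assignments. Squaring (B.5) and summing gives
$$
\mathbb E\|L_{\mathcal J}W_{\mathcal I}^{-1}L_{\mathcal J}'\|_F^2\le C\,\mathbb E\|L_{\mathcal I}W_{\mathcal I}^{-1}L_{\mathcal I}'\|_F^2\le Cd .
$$
With (B.4), this yields $\|L_{\mathcal J}ML_{\mathcal J}'\|_F=O_p(\sqrt d\,\delta)$. Put $\tilde L=\bar L_{\mathcal J}M=L_{\mathcal J}M-\check L_{\mathcal J}M$, which has rank at most $k$. The triangle inequality for the Schatten 4-norm gives
$$
\|\tilde L'\tilde L\|_F=O_p(\sqrt d\,\delta),\qquad \|\tilde L\|_F^2\le\sqrt k\,\|\tilde L'\tilde L\|_F=O_p(d\delta). \tag{B.6}
$$

**Step 3: Filtering changes the statistic little.** The network makes $M$ dependent on $E_{\mathcal J}$, and this step uses no independence between them. The filtered data are $\tilde Z=Z_{\mathcal J}M=V_{\mathcal J}M+\tilde L$, with rows $\tilde z_p$. Define
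$$
S_{ss'}=\frac1{T^2}\sum_{i\ne j\in\mathcal J}\Big\{(\tilde z_{si}'\tilde z_{s'j})^2-\frac{\|\tilde z_{si}\|^2\|\tilde z_{s'j}\|^2}{T-k}\Big\}.
$$
Let $S^0_{ss'}$ be the same expression with $v_p$ in place of $\tilde z_p$ and $T$ in place of $T-k$. I claim that
$$
S_{ss'}=S^0_{ss'}+O_p(R). \tag{B.7}
$$

First include the terms $i=j$. We have $\tilde Z_s'\tilde Z_s-\nu_sM=G_s+\Delta_s$, where
$$
\Delta_s=(MG_sM-G_s)+MV_s'\tilde L_s+\tilde L_s'V_sM+\tilde L_s'\tilde L_s .
$$
The columns of $\tilde L_s$ lie in the column space of $\bar L_s$. By (B.1), the projection of $V_s$ on that space has squared spectral norm $O_p(\delta)$. Thus (B.3) and (B.6) give $\|\Delta_s\|_F=O_p(\sqrt d\,\delta)$. As $\Delta_s$ has rank at most $5k$, its nuclear norm is $O_p(d\delta)$. The two completed sums, multiplied by $T^2$, are
$$
\langle G_s+\Delta_s,G_{s'}+\Delta_{s'}\rangle-\frac{\operatorname{tr}(G_s+\Delta_s)\operatorname{tr}(G_{s'}+\Delta_{s'})}{T-k}
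\quad\text{and}\quad
\langle G_s,G_{s'}\rangle-\frac{\operatorname{tr}G_s\operatorname{tr}G_{s'}}{T}.
$$
They differ by $O_p(d\delta^2)$, using (B.3), $|\operatorname{tr}G_s|=O_p(T\delta)$ and $(T-k)^{-1}-T^{-1}\le2k/T^2$.

Now consider the terms $i=j$. Let $\Pi$ project on the span of the range of $I-M$ and the rows of $\tilde L$. Its rank is at most $2k$, and $\tilde z_p-v_p$ lies in its range. Also $\|v_p\|^2+\|\tilde z_p\|^2\le Cw_p$. Summing over the rows of $\mathcal J$, put
$$
\Xi=\sum_pw_p\,\Pi(v_pv_p'+\tilde z_p\tilde z_p')\Pi .
$$
The rows that are not heavy contribute at most $CT\,\Pi(V_{\mathcal J}'V_{\mathcal J}+\tilde Z'\tilde Z)\Pi$ in the semidefinite order. This matrix has Frobenius norm $O_p(T\sqrt d\,(n+T))$. The heavy rows contribute $O_p(nT)$ by (B.2). Hence
$$
\|\Xi\|_F=O_p(\sqrt d\,\delta^2),\qquad \operatorname{tr}\Xi\le\sqrt{2k}\,\|\Xi\|_F=O_p(d\delta^2). \tag{B.8}
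$$
Let $t_p=\|\Pi v_p\|^2+\|\Pi\tilde z_p\|^2$ and
$$
h_{pq}=\tilde z_p'\tilde z_q-v_p'v_q=\tilde z_p'\Pi\tilde z_q-v_p'\Pi v_q .
$$
Then $|h_{pq}|\le\sqrt{t_pt_q}$, so $|(\tilde z_p'\tilde z_q)^2-(v_p'v_q)^2|\le C(w_pt_p+w_qt_q)$. Summed over pairs of rows of the same individual, this is at most $C\operatorname{tr}\Xi$. The remaining terms with $i=j$ are at most $C\sum_pw_p^2/T=O_p(\delta^2)$. Since $d\delta^2\le CT^2R$, (B.7) follows.

**Step 4: The unfiltered statistic.** Condition on the split and fix $s,s'$. To *mask* a $2n\times2n$ matrix, keep only the entries in row $(s,i)$ and column $(s',j)$ with $i\ne j\in\mathcal J$. Let $g=g_{ss'}$ be the Frobenius norm of the masked $\Sigma$. I claim that
$$
S^0_{ss'}=g_{ss'}^2+O_p(R+g_{ss'}\sqrt R). \tag{B.9}
$$
Let $v^t$ and $\check l^t$ be column $t$ of $V$ and $\check L$. Then $\sum_t\|\check l^t\|^4\le d\delta^2$. For every fixed $Q$, bounded fourth moments give
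$$
\operatorname{Var}(v^{t\prime}Qv^t)\le C\big(\|Q\|_F^2+\|Q\check l^t\|^2+\|Q'\check l^t\|^2\big). \tag{B.10}
$$
Let $O_t$ be the masked $v^tv^{t\prime}$. Let $q_{st}=\sum_{i\in\mathcal J}v_{sit}^2$, with time average $\bar q_s$. Expanding the squares shows that
$$
T^2S^0_{ss'}=\sum_{t\ne t'}\langle O_t,O_{t'}\rangle+\sum_t(q_{st}-\bar q_s)(q_{s't}-\bar q_{s'})+O\Big(\sum_{p,t}v_{pt}^4\Big).
$$
By (B.10), $\mathbb E\sum_t(q_{st}-\nu_s)^2\le C(nT+d\delta^2)$. The same bound holds for $\mathbb E\sum v_{pt}^4$. So the last two terms are $O_p(d\delta^2)$.

Put $\mu_t=\mathbb EO_t$ and $\mu=\sum_t\mu_t$, which is the masked $T\Sigma+\check L\check L'$. Then $\big|\|\mu\|_F-Tg\big|\le\sqrt d\,\delta$. Since $g^2\le Cn$, also $\sum_t\|\mu_t\|_F^2\le Cd\delta^2$. The first term equals
$$
\|\mu\|_F^2-\sum_t\|\mu_t\|_F^2+2\sum_t\langle\mu-\mu_t,O_t-\mu_t\rangle+\sum_{t\ne t'}\langle O_t-\mu_t,O_{t'}-\mu_{t'}\rangle .
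$$
By (B.10) and $\|\check L\|^2\le\delta$, the linear sum has variance at most $C\delta(\|\mu\|_F^2+d\delta^2)$.

Let $\mathcal C_t$ be the covariance operator of $O_t$. By (B.10), $\sum_t\mathcal C_t$ is dominated by the compression of $C(TI+\check L\check L'\otimes I+I\otimes\check L\check L')$ to masked matrices. The quadratic sum therefore has variance
$$
2\sum_{t\ne t'}\operatorname{tr}(\mathcal C_t\mathcal C_{t'})\le2\Big\|\sum_t\mathcal C_t\Big\|_F^2\le C(T^2n^2+nd\delta^2)\le Cd\delta^4 .
$$
Collecting these bounds and dividing by $T^2$ proves (B.9).

**Step 5: The signal.** Since $\|\Theta-I\|_F^2\le C\theta$ and $D\le\theta$,
$$
g_{xx}^2\le D,\qquad \|\Sigma_{\rm off}\|_F^2\le C_1\theta \tag{B.11}
$$
for some $C_1=C_1(K)$. In block notation,
$$
\Sigma_{yx}=\Omega_{yx}+(I-A)^{-1}(A\Omega_{yx}+\Gamma\Omega_{xx}).
$$
Let $H_0=[\alpha_{ij}\pi_j+\gamma_{ij}\varsigma_j^2]$ and $H=(I-A)^{-1}H_0$. Then $\|(\Sigma_{yx}-H)_{\rm off}\|_F\le C\sqrt D$.

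Both $A$ and $H_0=(I-A)H$ have zero diagonals, so $H_{ii}=(AH_{\rm off})_{ii}$. It follows that $\|H_0\|_F\le(1+K)^2\|H_{\rm off}\|_F$. By Assumption 3, for large $C_*$ we have $\|(\Sigma_{yx})_{\rm off}\|_F^2\ge9c_1\theta$ with $c_1=c_1(K)>0$.

Over the random split, $g_{yx}^2$ therefore has mean at least $c_1\theta$. Its variance is at most $C\theta$, because disjoint pairs are selected independently and the rows and columns of $\Sigma$ have bounded norms.

Fix $a$ such that $c_2=2^{-a}\le c_1/C_1$. Then (B.7), (B.9) and (B.11) give
$$
\sum_{i\ne j\in\mathcal J}\langle\phi_i,\phi_j\rangle=S_{xx}-2c_2S_{yx}+c_2^2S_{yy}\le-c_1c_2\theta+O_p(\sqrt{R\theta}). \tag{B.12}
$$

**Step 6: The product.** Let $\sum^*$ run over pairs of rows of different individuals in $\mathcal J$. Then
$$
\sum_{i\ne j}\langle\phi_i,\phi_j\rangle^2\le\frac C{T^4}\Big\{\sum\nolimits^*(v_p'v_q)^4+\sum\nolimits^*h_{pq}^4+\frac{(\sum_pw_p^2)^2}{T^2}\Big\}.
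$$
Each $v_p'v_q$ is a sum of $T$ independent terms. Its fourth central moment is at most $C(T+\|\check l_p\|^2+\|\check l_q\|^2)^2\le CT^2$. Its mean $\check l_p'\check l_q+T\Sigma_{pq}$ is at most $CT$ in absolute value. So the first sum has expectation at most $C(n^2T^2+T^2d\delta^2+T^4\theta)$.

The second sum is at most $C\sum w_pw_qh_{pq}^2\le C\|\Xi\|_F^2$. With (B.2) and (B.8),
$$
\sum_{i\ne j}\langle\phi_i,\phi_j\rangle^2=O_p(rR+\theta)=O_p(r\theta),\qquad \max_{i\in\mathcal J}\|\phi_i\|_F^2=O_p(r).
$$
Choose $C_2=C_2(K,\varepsilon)$ so that these are at most $C_2r\theta$ and $C_2r$ with probability $1-\varepsilon/2$. Fix $b$ with $2^{-b}C_2\le\min(1/2,c_1c_2/4)$. For large $C_*$, the left side of (B.12) is at most $-c_1c_2\theta/2$ with probability $1-\varepsilon/2$.

On both events, no individual is omitted from the product. Since $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$,
$$
\log CS_{kab}\ge\frac{2^{-b}c_1c_2}{8}\cdot\frac\theta r .
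$$
The weight of this term costs at most $2\log(k+2)+(a+b)\log2$ on the log scale. As $k\le CR/r$, $\theta\ge C_*R/2$ and $R\ge r$, we obtain $CS\ge2/\tau$ for large $C_*$. ∎

### B.2 Proof of Proposition 3(i)

Fix $\rho=2^{-a}\le\rho_0/2$. For $\zeta\in(0,1)$, to be chosen below, let $\mathcal G$ be the event that

- $T/(2K)\le\|e_i\|^2\le CT$ for all $i$;
- $|e_i'e_j|\le\zeta T$ and $|e_i'(l_i-l_j)|\le\zeta T$ for all $i\ne j$;
- every average of $m$ distinct $e_j$ has norm at most $\zeta\sqrt T$.

The first two properties follow from the Bernstein and Hoeffding inequalities and a union bound. Any such average $\bar e$ satisfies $\mathbb E\exp(m\|\bar e\|^2/C)\le2^T$, so the third fails with probability at most $n^m2^Te^{-m\zeta^2T/C}$. Fix $m=2^b\ge2C/\zeta^2$. Then $\Pr(\mathcal G)\ge1-\varepsilon/2$ when $T\ge C_*\log n$ and $C_*$ is large.

Fix a realization in $\mathcal G$ with $N\ge C_*\sqrt{nB}$. Only the split is random from here on, and $O_p$ constants may depend on $\rho_0$.

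**Residuals.** Call $i\notin\mathcal I$ *matched* if it has at least $m$ look-alikes in $\mathcal I$. Write its projection as $\bar l+\bar e$, using the same convex weights for both parts, and put $u=l_i-\bar l$. Then $\|\bar e\|\le\zeta\sqrt T$ and $|e_i'u|\le\zeta T$.

Comparison with the average of $m$ look-alikes gives $\|e_i+u\|\le\|e_i\|+3\zeta\sqrt T$. Squaring gives $\|u\|^2\le C\zeta T$. So the unit vectors along $\hat e_i$ and $e_i$ differ by at most $C\sqrt\zeta$.

Choose $\zeta$ so that this distance and all $\cos(e_i,e_j)$ with $i\ne j$ are at most $\rho^4/24$. Two matched individuals then have $\cos(\hat e_i,\hat e_j)\le\rho^4/8$ and do not collide. By Lemma A.1 with $\varrho=\rho^2/2$, any individual collides with at most $8/\rho^4$ matched ones.

Let $B'$ be the number of unmatched individuals outside $\mathcal I$. For a binomial variable $\beta$ with parameters $(m_i,1/3)$,
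$$
\Pr(\beta<m)\le2^m\,\mathbb E2^{-\beta}=2^m(5/6)^{m_i}.
$$
Hence $\mathbb EB'\le2^mB$.

**Many individuals are flagged.** For each influential $j$, pick $i(j)\ne j$ with $\cos(e_j,y_{i(j)})\ge\rho_0$. By Lemma A.1, no $i$ is picked more than $2/\rho_0^2$ times.

Let $N'$ count the influential $j\in\mathcal J$ with $i(j)\in\mathcal R$. Each indicator in this count depends on boundedly many others, so $N'=N/9+O_p(\sqrt N)$. Such a $j$ is flagged unless it is unmatched or collides with an unmatched individual. Therefore
$$
F\ge N'-(1+8/\rho^4)B'.
$$

**Few flagged pairs collide.** Given $\mathcal I$, the collision graph on the other individuals is fixed, and every edge has an unmatched endpoint. A vertex of degree $g$ can be flagged only if it and all its neighbors fall in $\mathcal J$. This has probability $2^{-g-1}$. As $g2^{-g-1}\le1$, we get $\mathbb E(P\mid\mathcal I)\le B'$, and so $P=O_p(B)$.

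Since $N\le n$, we have $1\le B\le N/C_*^2$. For large $C_*$, with probability at least $1-\varepsilon/2$, it follows that $F\ge N/10\ge2$ and
$$
\log BD_{ab}\ge c_3N^2/n-C_3B\ge(c_3C_*^2-C_3)B,
$$
where $c_3,C_3>0$ do not depend on $C_*$. This gives $BD\ge2/\tau$ for large $C_*$. ∎

### B.3 Proof of the Corollary

Fix $\epsilon>0$. Linear combinations of indicators of rectangles are dense in $L^2$ of the product law. So there is an $h_0$ with $\mathbb E\|h-h_0\|^2\le\epsilon$ that depends on $\omega$ only through a partition with some finite number $q$ of cells. Let $L^\epsilon$ be the matrix of approximation errors, so that $\mathbb E\|L^\epsilon\|_F^2\le\epsilon nT$.

In case (a), $L^0-L^\epsilon$ has rank at most $2q$. Weyl's inequality and $\min(\sigma^4/T^2,r)\le\sqrt r\,\sigma^2/T$ bound the sum in (4) by $2qr+\sqrt r\,\|L^\epsilon\|_F^2/T$.

In case (b), at most $4\|L^\epsilon\|_F^2/(\zeta^2T)$ individuals have an error larger than $\zeta\sqrt T/2$. The others in a given cell are look-alikes of each other, and together they contribute at most $\max_gg(5/6)^{g-1}<3$ to (5).

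As $\epsilon$ is arbitrary, $D=o_p(n)$ in case (a) and $B=o_p(n)$ in case (b). Apply Propositions 2(i) and 3(i) conditionally. ∎

## Appendix C Lower Bounds

I use the following averaging argument several times. Suppose that a null distribution is a mixture whose components belong to a given class with probability at least $1-\epsilon$. Then a level-$\tau$ test has power at most $\tau/(1-\epsilon)$ at some member of that class.

**Proof of Proposition 2(ii).** It suffices to treat the terms $n/T$ and $\bar D$ separately and take the larger.

*The term $n/T$.* Under the null, let $y_{it}=x_{it}+u_{it}$, with all $x_{it}$ and $u_{it}$ independent standard normal. Put $m=\lfloor n/2\rfloor$ and $\varrho^2=c_0/T$. For a permutation $\sigma$ of $\{1,\dots,m\}$, change the outcomes of individuals $m+1,\dots,2m$ to
$$
y_{m+i,t}=\frac{\varrho}{\sqrt2}\,y_{\sigma(i),t}+x_{m+i,t}+\sqrt{1-\varrho^2}\,u_{m+i,t}.
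$$
Assumptions 1–3 hold, with $D=1$ and $\theta=m\varrho^2/2\ge c_0n/(6T)$.

The likelihood ratio depends only on the standard normal vectors $y_{\sigma(i)}/\sqrt2$ and $y_{m+i}-x_{m+i}$, which have coordinatewise correlation $\varrho$. With $\sigma$ uniform, this is the broken sample problem. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the likelihood ratio operator for one pair. The second moment of the mixture likelihood ratio is the coefficient of $z^m$ in $\prod_{l\ge0}(1-z\lambda_l^2)^{-1}$ (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025, Theorem 1).

Here $\sum_{l\ge1}\lambda_l^2=(1-\varrho^2)^{-T}-1$. For small $c_0$, the second moment is therefore at most
$$
\prod_{l\ge1}(1-\lambda_l^2)^{-1}\le\{2-(1-\varrho^2)^{-T}\}^{-1}\le1+\varepsilon^2 .
$$
The total variation distance is then at most $\varepsilon$, so the power is at most $\tau+\varepsilon$ for some $\sigma$.

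*The term $\bar D$.* Let $k=\lceil c_0\bar D\rceil$ and $h=1/6$. For small $c_0$ and large $n$, we have $k\le\min(\bar D,n/8)$. Let $\Lambda$ be $n\times k$ with independent, equally likely entries $\pm\sqrt{h/n}$. Put
$$
X=\Lambda\Phi+E_1,\qquad Y=\Lambda\Phi+E_2,
$$
where $\Phi$, $E_1$ and $E_2$ have independent standard normal entries. This satisfies (1) with $\eta=\Phi$.

An $n\times k$ matrix of independent signs has norm at most $\sqrt n+C(\sqrt k+z)$ with probability at least $1-2e^{-z^2}$ (Vershynin, 2018, Theorem 4.6.1). So $\|\Lambda\|^2\le2h$ with probability tending to one, if $c_0$ is small.

Condition on such a $\Lambda$ and let $G=\Lambda\Lambda'(I+\Lambda\Lambda')^{-1}$. Then $Y=GX+E_3$, where $E_3$ is independent of $X$ and has i.i.d. $N(0,I+G)$ columns. This is model (3) with $A=0$, $\Gamma=G_{\rm off}$, own slopes $\beta_i=G_{ii}$ and $L^0=0$. Assumptions 1–3 hold with $K=3$.

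The matrix $G$ has rank at most $k$, trace at least $hk/2$ and diagonal entries at most $hk/n$. Hence
$$
\theta\ge\frac{h^2k}{4}-\frac{h^2k^2}{n}\ge\frac{h^2k}{8}.
$$
Adding the four blocks of $\Omega$ gives $\|\Omega_{\rm off}\|_F^2\le7\|\Lambda\Lambda'\|_F^2\le14h^2k\le\bar D/2$. So $D\le\bar D$, and the averaging argument finishes the proof. ∎

**Proof of Remark 3.** Use the same $Y$ with $k=\lceil c_0n\rceil$, and let $X$ be independent standard normal noise. Given $\Lambda$ with $\|\Lambda\|^2\le2h$, the Cholesky factorization gives
$$
I+\Lambda\Lambda'=(I-A)^{-1}\Sigma_0(I-A')^{-1},
$$
with $A$ strictly lower triangular and $\Sigma_0$ diagonal with entries in $[1,4/3]$. Both $I-A$ and its inverse have squared norm at most $4/3$. Thus Assumptions 1–2 hold with $D=1$. Moreover,
$$
C\|A\|_F^2\ge\|(\Lambda\Lambda')_{\rm off}\|_F^2\ge h^2k(1-k/n).
$$
Apply the averaging argument. ∎

**Proof of Proposition 3(ii).** Put $p=c_0\sqrt{\bar B/n}$ with $c_0\le1/2$. Let $f_1,\dots,f_n$ and all $u_i,v_i$ be independent $N(0,I_T)$, and put $f_0=0$. Each individual independently draws two independent labels. The label $s_i$ is uniform on $\{1,\dots,n\}$. The label $s_i'$ is zero with probability $1-p$ and is otherwise uniform on $\{1,\dots,n\}$. Set
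$$
x_i=f_{s_i'}+v_i,\qquad y_i=f_{s_i}+u_i .
$$
This satisfies (1).

Call $j$ a *sender* if $s_j'\ne0$, and a *lone* sender if nobody else has the same $s'$. Condition on the labels and on all $f_s$ except those that enter the covariates of lone senders. For a lone sender, set $l_j=0$ and $e_j=x_j$. For everyone else, set $l_j=f_{s_j'}$ and $e_j=v_j$.

Assumption 4 holds if the conditioned $f_s$ have squared norms at most $3T$. This has probability tending to one. If $j$ is a lone sender and $s_i=s_j'$, then $y_i$ equals $x_j/2$ plus an error that is conditionally independent of all covariates. So $j$ has a contextual effect on $i$.

The expected number of senders who are not lone is at most $np^2=c_0^2\bar B$. With probability at least $1-3c_0^2$, there are at most $\bar B/3$ of them. All other individuals have $l_j=0$, so for large $n$,
$$
B\le1+\bar B/3+n(5/6)^{2n/3-1}\le\bar B .
$$

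Let $N_0$ count the lone senders $j$ with $s_i=s_j'$ for some $i\ne j$. Then
$$
\mathbb EN_0=np(1-p/n)^{n-1}\{1-(1-1/n)^{n-1}\}\ge np/4 .
$$
Redrawing one label changes $N_0$ by at most two, and changes it with probability at most $2p$. The Efron–Stein inequality gives $\operatorname{Var}N_0\le Cnp$. Since $np\ge c_0\sqrt n$, we have $N_0\ge np/8$ with probability tending to one.

For each sender counted by $N_0$, pick one such $i$. The paths $x_j$ and $y_i$ are centered Gaussian with coordinatewise correlation $1/2$. By Bernstein's inequality and a union bound, all these pairs have cosine at least $1/4$ with conditional probability at least $1-\varepsilon$ when $T\ge C\log n$. In that case $N\ge N_0\ge(c_0/8)\sqrt{n\bar B}$. Take $c_0$ small and apply the averaging argument. ∎
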